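# The Computational Limits of Unsupervised Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Can an agent that knows its environment perfectly work out which skills to learn? Skills that maximize mutual information provide an optimal initialization for unknown rewards, and a tabular MDP can be solved for any one reward in polynomial time. One might therefore expect that such skills can at least be approximated. We show that essentially no approximation is possible. Unless NP has randomized quasi-polynomial-time algorithms, no efficient algorithm can distinguish two-action MDPs whose skills can carry $(1-o(1))\log|\mathcal S|$ bits from those whose skills can carry only $o(1)$ bits. Under the same assumption, no efficient pretraining method can guarantee an adaptation cost of $(1-\varepsilon)\log|\mathcal S|$, even when the optimum is $o(\log|\mathcal S|)$. A uniform mixture of goal-reaching policies already guarantees $\log|\mathcal S|$. In contrast, we show that the optimum can be approached in polynomial time if the environment is deterministic, and on average over tasks if the agent sees earlier rewards.

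## 1 Introduction

Unsupervised skill learning prepares an agent for future tasks without using a reward function. Its standard objective is the mutual information between a skill and the states that the skill visits (Gregor et al., 2016; Eysenbach et al., 2019). Eysenbach, Salakhutdinov and Levine (2022) explained what this objective achieves at its optimum. The average state distribution of the skills is the KL center of the polytope of achievable state distributions. This center is the best initialization against an adversarial reward, under a KL-regularized model of adaptation.

That guarantee is useful only if an algorithm can get near the optimum. When skill learning fails in practice, the usual explanations are poor exploration, loose variational bounds, and function approximation. We remove all three by giving the algorithm the full transition table. It can then evaluate any policy exactly and maximize any reward.

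We prove that the problem remains as hard to approximate as it could be. The optimal mutual information always lies between $0$ and $\log|\mathcal S|$, and an efficient algorithm cannot tell the two ends of this range apart. At one end, all policies visit nearly the same distribution of states. At the other, $|\mathcal S|^{1-o(1)}$ policies visit nearly disjoint sets of states. The obstruction therefore also applies to other measures of diversity between state distributions. We prove a similarly tight result for the initialization, whatever objective is used to learn it.

The proof builds an environment that adds nearly uniform noise to the state under every policy, unless the policy acts according to a satisfying assignment of a Boolean formula. The main difficulty is that the agent observes everything and can react to every random event.

## 2 Prior Work

The optimal value of the skill objective is a closed-loop form of empowerment (Klyubin et al., 2005; Salge et al., 2014). Building on Eysenbach et al. (2022), Yang et al. (2024) study Wasserstein objectives on the same polytope, and Ji et al. (2026) relate its KL radius to centrality and adaptation. These results describe optimal solutions. Searching over all policies is often called intractable (e.g., Bastankhah et al., 2026), but the number of policies alone proves nothing: both reward and state entropy can be maximized efficiently over the same set (Hazan et al., 2019). The open-loop setting is different, since there even reward maximization is NP-hard (Papadimitriou and Tsitsiklis, 1987).

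The closest lower bounds concern entropy minimization. For minimum-entropy set cover, the optimal additive error is $\log e$ (Cardinal et al., 2008). Akshay et al. (2026) show that the minimum state entropy of an MDP cannot be approximated within some additive constant unless NP = RP. Krishna et al. (2026) derive an entropy gap from set cover. Under a stronger assumption, our construction widens the gap to $(1-o(1))\log|\mathcal S|$. We know of no published result that rules out approximating the closed-loop skill objective or its optimal initialization.

Our tools come from complexity theory. The view of an MDP as a public-coin verifier goes back to Papadimitriou (1985) and Condon (1989). We use the sum-check protocol (Lund et al., 1992; Babai et al., 1991), a counting argument of Kalev and Ta-Shma (2022), and the extractors of Guruswami et al. (2009). Our folding stage is inspired by FRI (Ben-Sasson et al., 2018). Dispersers were used to amplify approximation gaps by Zuckerman (1996) and Umans (1999). The new step is a protocol that can erase almost all of its own randomness and still constrain every policy that aims at a small set of states.

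## 3 Preliminaries

An MDP has finite state and action sets $\mathcal S,\mathcal A$, an initial distribution, transition probabilities, and a discount $\gamma\in(0,1)$. All are given explicitly as rational numbers. A policy $\pi$ has state marginal
$$\rho^\pi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\nolimits^\pi[s_t=s].$$
These marginals form a polytope $\mathcal C$ whose vertices come from deterministic Markov policies. History-dependent policies do not enlarge $\mathcal C$, and linear functions can be maximized over it in polynomial time (Puterman, 1994).

Logarithms are in base 2, and $L=\log|\mathcal S|$. *Quasi-polynomial* time means $2^{(\log n)^{O(1)}}$ on inputs of length $n$. BPQP is the corresponding bounded-error randomized class. The assumption $\mathrm{NP}\not\subseteq\mathrm{BPQP}$ is implied by the randomized exponential time hypothesis.

### 3.1 Skill Learning and Adaptation

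Let the skill $z$ be a random policy, and draw $s$ from its marginal $\rho_z$. Define
$$\mathrm{Cap}=\max_{p(z)}I(s;z),\qquad \mathrm{Rad}(\rho)=\max_{\rho'\in\mathcal C}D(\rho'\|\rho),$$
where $D$ is the KL divergence. The redundancy–capacity theorem (Cover and Thomas, 2006, Theorem 13.1.1) states that
$$\mathrm{Cap}=\min_\rho \mathrm{Rad}(\rho),\tag{1}$$
with the minimum taken over all distributions on $\mathcal S$.

Eysenbach et al. (2022) measure the cost of adapting an initialization $\rho$ to a reward $r$ by
$$\mathrm{Adapt}(\rho,r)=\min_{\rho^*\in\mathcal C}\Big\{\mathbb E_{\rho^+}[r]-\mathbb E_{\rho^*}[r]+D(\rho^*\|\rho)\Big\},$$
where $\rho^+\in\mathcal C$ maximizes expected reward. Their optimality theorem follows from (1) and the relations
$$\mathrm{Adapt}(\rho,r)\le D(\rho^+\|\rho),\qquad \sup_r\mathrm{Adapt}(\rho,r)=\mathrm{Rad}(\rho).\tag{2}$$
For the upper bounds, take $\rho^*=\rho^+$. For the lower bound, let $\rho^*$ range over all distributions. This gives $\mathrm{Adapt}(\rho,r)\ge\mathbb E_{\rho'}[r]-\log\mathbb E_\rho[2^r]$ for every $\rho'\in\mathcal C$, and the supremum of the right side over $r$ is $D(\rho'\|\rho)$.

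We also use continuity of entropy. By Fano's inequality applied to a maximal coupling, two state distributions at total variation distance $d$ have entropies within $dL+H_2(d)$, where $H_2$ is the binary entropy. Apply this to $\rho_z$ and its mean, and use Jensen's inequality. If two independent skills have marginals at expected distance at most $d\le1/2$, then
$$I(s;z)\le dL+H_2(d).\tag{3}$$

## 4 Overview of Main Results

Our first result says that almost complete control is computationally indistinguishable from almost no control.

**Theorem 4.1.** *A deterministic quasi-polynomial-time algorithm maps each 3-CNF formula $\varphi$ to an MDP with two actions, one initial state, and horizon $1/(1-\gamma)\le L^4$, with the following properties.*

*(i) If $\varphi$ is satisfiable, then $\mathrm{Cap}\ge L-L^{0.9}$. There are at least $2^{L-L^{0.9}}$ deterministic Markov policies $\pi_i$ and pairwise disjoint sets $B_i\subseteq\mathcal S$ with $\rho^{\pi_i}(B_i)\ge1-L^{-2}$. Each $\rho^{\pi_i}$ has entropy at most $L^{0.9}$.*

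*(ii) If $\varphi$ is unsatisfiable, then $\mathrm{Cap}\le1/L$. Any two marginals in $\mathcal C$ are within total variation distance $L^{-2}$. Each has entropy at least $L-L^{0.9}$.*

A good initialization might still be easy to find, even if its quality cannot be certified. There is a simple baseline. For each state $g$, let $\rho^{(g)}\in\mathcal C$ maximize the probability of $g$, and set
$$\rho_{\rm goal}=\frac1{|\mathcal S|}\sum_g\rho^{(g)}.$$
Every $\rho\in\mathcal C$ satisfies $\rho\le|\mathcal S|\rho_{\rm goal}$ pointwise, so $\mathrm{Rad}(\rho_{\rm goal})\le L$. Our second result shows that no efficient method improves this guarantee by a constant factor.

**Theorem 4.2.** *Fix $\varepsilon\in(0,1)$. Suppose that a randomized quasi-polynomial-time algorithm, given any two-action MDP with $\mathrm{Cap}\le L^{0.9}$, outputs with probability at least $2/3$ a distribution $\hat\rho$ such that*
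$$\sup_r\mathrm{Adapt}(\hat\rho,r)\le(1-\varepsilon)L.$$
*Then $\mathrm{NP}\subseteq\mathrm{BPQP}$.*

Our third result gives two settings where the obstruction disappears.

**Theorem 4.3.** *(a) In every MDP, a polynomial-time learner can choose initializations $\mu_t\in\mathcal C$, using only the earlier rewards $r_1,\dots,r_{t-1}$, so that for every reward sequence and every $T\ge2$,*
$$\frac1T\sum_{t=1}^T\mathrm{Adapt}(\mu_t,r_t)\le\mathrm{Cap}+O\Big(\frac{|\mathcal S|\log T}{T}\Big).$$

*(b) Suppose the transitions and initial state are deterministic. In time polynomial in the input size and $1/\varepsilon$, one can compute skills with $I(s;z)\ge\mathrm{Cap}-\varepsilon$ and an initialization $\mu\in\mathcal C$ with $\mathrm{Rad}(\mu)\le\mathrm{Cap}+\varepsilon$.*

## 5 An Environment That Hides Its Controllability

Both lower bounds use a short controlled process, which we call the *routine*. It ends by producing a $k$-bit output. A satisfying assignment lets the agent confine this output to a small set. If there is no satisfying assignment, every policy leaves the output nearly uniform.

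Let $\varphi$ have at most $2^\ell$ variables and at most $2^\ell$ clauses. Throughout, we take $\ell$ larger than a suitable absolute constant. Pad the variables to exactly $2^\ell$, forcing each new variable $v$ to be false with the clause $\neg v\vee\neg v\vee\neg v$. Also add the clause $v\vee v\vee\neg v$ for every variable. There are now $m\le3\cdot2^\ell$ clauses, and the number of satisfying assignments is unchanged.

| Symbol | Value | Role |
|---|---|---|
| $k$ | $\ell^2$ | Output length |
| $\eta$ | $k^{-9}$ | Error of the routine |
| $b$ | $3k$ | Length of a stored vector |
| $\mathbb F$ | Prime field, $2^{4b}<\lvert\mathbb F\rvert<2^{4b+1}$ | Set of long challenges |
| $Y$ | $\{1,\dots,q\}\subset\mathbb F$, with $q=k^{12}$ | Set of short challenges |

**Lemma 5.1.** *The routine has two actions, uses $O(k^2)$ bits of memory, and outputs $o\in\{0,1\}^k$ after a fixed number $O(\ell k^2)$ of steps. For some $h=O(\ell\log\ell)$, the following hold.*

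*(i) Each satisfying assignment $x$ has a set $O_x$ of size at most $2^h$ and a deterministic Markov policy under which $o\in O_x$ always.*

*(ii) Every policy, including a history-dependent one, satisfies*
$$\Pr\Big[o\in E\setminus\bigcup\nolimits_xO_x\Big]\le 2^{-k}|E|+\eta\qquad\text{for all }E\subseteq\{0,1\}^k.\tag{4}$$

### 5.1 How Does the Environment Test the Agent?

The agent *writes* a field element by taking $4b+1$ binary actions, read as an integer modulo $|\mathbb F|$. Each check, calculation, or uniform random draw takes one transition. A failed check sets a flag, and the routine continues. The memory holds this flag, the draws so far, and the current claim and message.

Index the variables by $\{0,1\}^\ell$. A literal is a pair $(i,\sigma)\in\{0,1\}^{\ell+1}$, and it is true when $x_i=\sigma$. Write $\tilde x$ for the multilinear polynomial over $\mathbb F$ with $\tilde x(i)=x_i$.

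**Stage 1: sum-check.** Draw $\zeta\in\mathbb F$. Define a multilinear polynomial $\Phi$ in $3(\ell+1)$ variables as follows. Its value at a triple of literals is the sum of $\zeta^e$ over the clauses $e\in\{1,\dots,m\}$ equal to that ordered triple.

Set $c_0=0$. In round $i=1,\dots,3(\ell+1)$, the agent writes a polynomial $g_i$ of degree at most 2. The environment checks that $g_i(0)+g_i(1)=c_{i-1}$, draws $\xi_i\in\mathbb F$, and sets $c_i=g_i(\xi_i)$.

Group the draws as $\xi=((u^1,\sigma_1),(u^2,\sigma_2),(u^3,\sigma_3))$, where $u^j\in\mathbb F^\ell$. Let $\kappa$ be the curve of degree at most 2 with $\kappa(j)=u^j$ for $j=1,2,3$. The agent writes a polynomial $g$ of degree at most $2\ell$, and the environment checks that
$$c_{3(\ell+1)}=\Phi(\xi)\prod_{j=1}^3\big(g(j)-\sigma_j\big).$$
It then draws $t\in\mathbb F$ and sets $u=\kappa(t)$ and $c=g(t)$.

This stage is standard. Appendix A.1 proves the following guarantee.

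**Lemma 5.2.** *The point $u$ is uniform on $\mathbb F^\ell$. For each satisfying $x$, the agent can pass all checks and end with $c=\tilde x(u)$. If a fixed multilinear $P$ is not of this form, then every policy passes and ends with $c=P(u)$ with probability at most $(m+8\ell+6)/|\mathbb F|$.*

At this point the state has high entropy even for an honest agent, because $u$ is long and random. The next stage removes the dependence on $u$.

**Stage 2: folding.** Identify $v\in\mathbb F^{2b}$ with the polynomial $f(X)=\sum_{i<2b}v_iX^i$. For $y\in Y$, define the $b\times2b$ matrix $A_y$ by
$$A_yv=\big(f(y),f'(y),\dots,f^{(b-1)}(y)\big).$$
For $y\ne y'$, the stacked matrix $(A_y,A_{y'})$ is invertible. Indeed, a polynomial in its kernel is divisible by $(X-y)^b(X-y')^b$ and has degree below $2b$.

Set $w_\ell=(c,0,\dots,0)\in\mathbb F^b$. For $j=\ell,\dots,1$:

1. The agent writes $v_j=(v_j^0,v_j^1)\in\mathbb F^b\times\mathbb F^b$.
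2. The environment checks that $(1-u_j)v_j^0+u_jv_j^1=w_j$.
3. It draws $y_j\in Y$ and sets $w_{j-1}=A_{y_j}v_j$.

To interpret these rounds, let $M_j$ be the space of multilinear polynomials in $U_1,\dots,U_j$, with $M_0=\mathbb F$. For $P\in M_j^b$, define
$$\mathrm{split}(P)=(P|_{U_j=0},P|_{U_j=1}),\qquad \mathrm{fold}_y(P)=A_y\,\mathrm{split}(P)\in M_{j-1}^b.$$
We write $P(u)$ for evaluation at the first $j$ coordinates of $u$.

An honest agent starts from $P_\ell=(\tilde x,0,\dots,0)$, writes $v_j=\mathrm{split}(P_j)(u)$, and sets $P_{j-1}=\mathrm{fold}_{y_j}(P_j)$. Then $w_j=P_j(u)$ throughout, all checks pass, and
$$w_0=\mathrm{fold}_{y_1}\cdots\mathrm{fold}_{y_\ell}(\tilde x,0,\dots,0).\tag{5}$$
This vector depends only on $x$ and the short challenges. Call a vector *honest* if it has the form (5) for some satisfying $x$ and some $y_1,\dots,y_\ell\in Y$.

**Stage 3: extraction.** We use the following theorem of Guruswami et al. (2009). For $n\ge2k$ and $\delta>0$, there is a polynomial-time map $\mathrm{Ext}:\{0,1\}^n\times\{0,1\}^d\to\{0,1\}^k$ with $d=O(\log(n/\delta))$ and this property: if $w$ is uniform on any set of size at least $2^{2k}$ and the seed is independent and uniform, then the output is within total variation distance $\delta$ of uniform.

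Take $n=b(4b+1)$ and $\delta=\eta/2$, so that $d=O(\log\ell)$. If all checks passed, the routine outputs $\mathrm{Ext}(w_0,\text{seed})$ with a fresh seed. Otherwise it outputs $k$ fresh uniform bits.

### 5.2 Which Outputs Can a Policy Aim At?

Suppose a policy tries to steer $w_0$ into a small set. Working backward, we turn that set into a short list of polynomials that is fixed before the routine starts. We then show that the policy must follow one polynomial on the list, which Stage 1 forces to be a satisfying assignment.

The next lemma keeps the list short. It is a simple form of the argument of Kalev and Ta-Shma (2022), and is proved in Appendix A.2.

**Lemma 5.3.** *Let $K$ be any field containing $\mathbb F$, and let $W\subset K^b$ have fewer than $2^b$ elements. At most $bq|W|$ vectors $v\in K^{2b}$ satisfy $A_yv\in W$ for more than $2b^2$ values $y\in Y$.*

**Lemma 5.4.** *Fix $W_0\subset\mathbb F^b$ with $|W_0|\le2^{2k}$. Under any policy, the probability that all checks pass, $w_0\in W_0$, and $w_0$ is not honest is at most $\eta/2$.*

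*Proof.* For $j=1,\dots,\ell$, define
$$W_j=\{P\in M_j^b:\ \mathrm{fold}_y(P)\in W_{j-1}\text{ for more than }2b^2\text{ values }y\in Y\}.$$
Note that $\mathrm{split}$ is a bijection from $M_j^b$ to $M_{j-1}^{2b}$, and that $(bq)^\ell=2^{O(\ell\log\ell)}<2^k$. Applying Lemma 5.3 inductively over $K=\mathbb F(U_1,\dots,U_{j-1})$ gives
$$|W_j|\le2^{2k}(bq)^j<2^b.$$

Define $V_j$ like $W_j$, with "at least two values" in place of "more than $2b^2$ values." Two distinct folds determine $P$, so $|V_j|\le q^22^{2b}$. None of these sets depends on the run. We now exclude three events.

*(a) A collision.* For some $j$, $P\in V_j$, $y\in Y$ and $P'\in W_{j-1}$, the polynomial vectors $\mathrm{fold}_y(P)$ and $P'$ differ but agree at $u$. By the Schwartz–Zippel lemma, each choice has probability at most $\ell/|\mathbb F|$. The total is at most $\ell^2q^32^{3b}/|\mathbb F|\le\ell^2q^32^{-b}$.

*(b) A lucky round.* Let $Y_j$ be the set of $y\in Y$ such that $A_yv_j=P'(u)$ for some $P'\in W_{j-1}$. The event is that, for some $j$, both $|Y_j|\le2b^2$ and $y_j\in Y_j$. The set $Y_j$ is determined before $y_j$ is drawn, so the probability is at most $2\ell b^2/q=18k^{-9.5}$.

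*(c) A false assignment passes.* The checks of Stage 1 pass and $P(u)=w_\ell$ for some $P\in W_\ell$ that is not $(\tilde x,0,\dots,0)$ for a satisfying $x$. If a component of $P$ after the first is nonzero, it vanishes at $u$ with probability at most $\ell/|\mathbb F|$. Otherwise Lemma 5.2 applies to the first component. The total is at most $2^b(m+8\ell+6)/|\mathbb F|$.

These three bounds sum to at most $\eta/2$. Suppose that none of the events occurs, all checks pass, and $w_0\in W_0$. Starting from $P_0=w_0$, we construct $P_j\in W_j$ such that
$$P_j(u)=w_j,\qquad\mathrm{fold}_{y_j}(P_j)=P_{j-1}.$$

Assume $P_{j-1}$ has been constructed. Then $A_{y_j}v_j=P_{j-1}(u)$, so $y_j\in Y_j$. Since (b) does not occur, $|Y_j|>2b^2$. For each $y\in Y_j$, choose $P^y\in W_{j-1}$ with $P^y(u)=A_yv_j$, taking $P^{y_j}=P_{j-1}$.

Fix distinct $y',y''\in Y_j$. There is a unique $P_j\in M_j^b$ whose folds at $y',y''$ are $P^{y'},P^{y''}$, and it belongs to $V_j$. Evaluating these two identities at $u$ and inverting $(A_{y'},A_{y''})$ gives $\mathrm{split}(P_j)(u)=v_j$. The check in round $j$ then gives $P_j(u)=w_j$.

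For every $y\in Y_j$, we also have
$$\mathrm{fold}_y(P_j)(u)=A_yv_j=P^y(u).$$
Since (a) does not occur, $\mathrm{fold}_y(P_j)=P^y$. Thus $P_j\in W_j$ and $\mathrm{fold}_{y_j}(P_j)=P_{j-1}$, which completes the induction.

Finally, since (c) does not occur, $P_\ell=(\tilde x,0,\dots,0)$ for a satisfying $x$. Hence $w_0$ is honest. ∎

*Proof of Lemma 5.1.* The memory holds $O(b)$ field elements, and the agent writes $O(\ell b)$ of them. This gives the resource bounds.

For (i), let $O_x$ contain the extractor outputs of all vectors (5), over all seeds. Then $|O_x|\le q^\ell2^d=2^{O(\ell\log\ell)}$. The honest messages depend only on $x$ and the stored draws, so the honest policy is Markov once the step number is included in the state.

For (ii), let $W_0$ contain the vectors $w$ with
$$\Pr[\mathrm{Ext}(w,\text{seed})\in E]>2^{-k}|E|+\eta/2.$$
The extractor property gives $|W_0|<2^{2k}$. Condition on the run before Stage 3. If a check failed or $w_0\notin W_0$, the output lies in $E$ with probability at most $2^{-k}|E|+\eta/2$. If all checks passed and $w_0$ is honest, the output lies in $\bigcup_xO_x$. The remaining case has probability at most $\eta/2$ by Lemma 5.4. ∎

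## 6 The Complexity of Skill Learning

The routine uses $O(k^2)$ bits of memory to produce only $k$ bits. By reusing this memory many times, we make the outputs account for almost all of the state.

### 6.1 Can Any Informative Skills Be Found?

*Proof of Theorem 4.1.* Put $R=k^2$. A state consists of a clock, the memory of the routine, and a register with $R$ blocks of $k$ bits. The agent first writes a string $z\in\{0,1\}^{Rk}$ into the register. The routine then runs $R$ times. Run $i$ XORs its output into block $i$ and clears the memory. After a fixed number $\tau=O(k^{4.5})$ of steps, the state becomes absorbing.

Set $\gamma=1-1/(k^7\tau)$. Then
$$k^3\le L\le k^3+O(k^2),\qquad 1/(1-\gamma)\le L^4.$$
Every policy places mass $\gamma^\tau\ge1-k^{-7}$ on the $2^{Rk}$ absorbing states. The field and the transition table can be constructed in time $2^{O(\ell^6)}$, which is quasi-polynomial in the size of $\varphi$.

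(i) Fix a satisfying $x$. The policy that writes $z$ and then plays honestly ends in $z\oplus O_x^R$. This set meets $z'\oplus O_x^R$ for at most $2^{2Rh}$ strings $z'$. Greedy selection therefore gives $N$ pairwise disjoint sets, where
$$\log N\ge Rk-2Rh=L-O(k^{2.5}\log k).$$
Choose the skill uniformly among the corresponding policies. An absorbing state identifies the skill, so $I(s;z)\ge\gamma^\tau\log N\ge L-L^{0.9}$. Each of these marginals has entropy at most $1+k^{-7}L+Rh\le L^{0.9}$.

(ii) There are now no sets $O_x$. By (4), conditionally on the whole history before a run, its output is within distance $\eta$ of uniform. Coupling the runs one at a time shows that the final register is within $R\eta=k^{-7}$ of uniform. Every marginal is therefore within $2k^{-7}$ of the uniform distribution on absorbing states. Any two marginals are within $4k^{-7}\le L^{-2}$, and each has entropy at least $k^3-o(1)$. By (3), $\mathrm{Cap}=O(k^{-4})\le1/L$. ∎

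The theorem also applies to algorithms that learn skills without estimating their value.

**Corollary 6.1.** *Unless $\mathrm{NP}\subseteq\mathrm{BPQP}$, no randomized quasi-polynomial-time algorithm can do either of the following with probability at least $2/3$.*

*(a) Given an MDP with $\mathrm{Cap}\ge L-L^{0.9}$, output a quasi-polynomial-time sampler of Markov policies that achieves $I(s;z)\ge2/L$.*

*(b) Distinguish MDPs where one policy has regret at most $L^{-2}$ for all rewards in $[0,1]^{\mathcal S}$ from MDPs where $|\mathcal S|^{1-o(1)}$ policies are needed for each such reward to have a policy with regret at most $1/3$.*

*Proof.* (a) By (3), two independent skills from such a sampler have marginals at expected distance above $1.5L^{-2}$. Their distance therefore exceeds $L^{-2}$ with probability at least $0.5L^{-2}$. Sampling $O(L^2)$ pairs finds such a pair with high probability, whereas none exists in case (ii) of Theorem 4.1.

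(b) In case (ii), any policy suffices. In case (i), a policy with regret at most $1/3$ for the reward $\mathbf 1_{B_i}$ places more than half its mass on $B_i$. It can do this for only one $i$. ∎

### 6.2 Can a Good Initialization Be Found?

For Theorem 4.2, we remove the phase in which the agent writes $z$, and we use a formula with at most one satisfying assignment. Each run then produces an output that is, roughly, either honest or uniform. An initialization that allows for both possibilities in every block has radius $o(L)$.

Conversely, any initialization with radius at most $(1-\varepsilon)L$ must give unusually high probability to many states that the honest policy visits. The set of all its unusually likely states is small. Rewarding this set gives an ordinary RL problem whose optimal value reveals whether the formula is satisfiable. Appendix A.3 gives the proof.

### 6.3 When Is the Optimum Within Reach?

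Both parts of Theorem 4.3 use a running average. The following lemma is a version of the classical regret bound for Laplace's rule (see Cesa-Bianchi and Lugosi, 2006), with pseudo-counts chosen to keep the predictions in $\mathcal C$.

**Lemma 6.2.** *Given $\rho_1,\dots,\rho_T\in\mathcal C$, let $I_T$ be the mutual information of a uniformly chosen skill among them, and set*
$$\mu_t=\frac{|\mathcal S|\rho_{\rm goal}+\rho_1+\dots+\rho_{t-1}}{|\mathcal S|+t-1}\in\mathcal C.$$
*Then*
$$\frac1T\sum_{t=1}^TD(\rho_t\|\mu_t)\le I_T+\frac{|\mathcal S|}{T}\log\Big(e+\frac{eT}{|\mathcal S|}\Big).$$

When rewards are supplied, we take $\rho_t$ to be optimal for $r_t$. Without rewards, we take $\rho_t$ to be the marginal farthest from $\mu_t$. In a deterministic MDP, this farthest marginal can be found by dynamic programming. Appendix A.4 gives both arguments.

### 6.4 Implications for Algorithm Design

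Better estimators of mutual information cannot give a worst-case guarantee, since the algorithms in our lower bounds can evaluate it exactly. Replacing KL divergence by another distance between state marginals does not remove the obstruction either. In our instances it is hard even to find two policies whose marginals differ noticeably.

The results also separate unsupervised pretraining from meta-learning. With unlimited computation, the dynamics alone suffice to reach adaptation cost $\mathrm{Cap}$. With efficient computation, they support no general guarantee better than $(1-o(1))L$, even when $\mathrm{Cap}=o(L)$. Seeing earlier tasks restores the cost $\mathrm{Cap}$ on average. The hard step is finding the rewards for which behavior matters.

### 6.5 Limitations of the Results

Our reduction takes quasi-polynomial time. We do not prove the same gap from $\mathrm P\ne\mathrm{NP}$ alone, or for a constant horizon. The environments are worst-case constructions, so the results show that guarantees need structural assumptions, without predicting failure on any particular benchmark. They do not cover objectives defined on whole trajectories. Theorems 4.2 and 4.3 inherit the idealized adaptation model of Eysenbach et al. (2022), whereas Theorem 4.1 and Corollary 6.1 do not depend on it.

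## 7 Conclusion

Under a standard complexity assumption, we have determined to leading order how well the optimal skills and initialization can be approximated in a known tabular MDP. No efficient method can guarantee a nonvanishing amount of mutual information, even when almost the maximum is available. None can improve by a constant factor on the worst-case adaptation guarantee of goal reaching. Deterministic environments are tractable, and it remains open which kinds of stochastic dynamics share this property.

## A Remaining Proofs

### A.1 Proof of Lemma 5.2

For fixed $t$, the point $u$ is a linear combination of the independent uniform points $u^1,u^2,u^3$, with coefficients summing to one. It is therefore uniform.

For a multilinear $P$, define
$$G_P\big((i_1,\sigma_1),(i_2,\sigma_2),(i_3,\sigma_3)\big)=\Phi\cdot\prod_{j=1}^3\big(P(i_j)-\sigma_j\big).$$
This polynomial has degree at most 2 in each variable. Its sum over the Boolean cube is $\sum_e\zeta^e\beta_e$, where $\beta_e$ is the product of $P(i)-\sigma$ over the literals $(i,\sigma)$ of clause $e$.

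All $\beta_e$ vanish exactly when $P=\tilde x$ for a satisfying $x$. Indeed, the clauses $v\vee v\vee\neg v$ force Boolean values, and each other clause then needs a true literal.

Let $g_i^P(X)$ be the sum of $G_P(\xi_1,\dots,\xi_{i-1},X,\cdot)$ over Boolean values of the remaining variables. An honest agent writes $g_i=g_i^{\tilde x}$ and $g=\tilde x\circ\kappa$. It passes every check and ends with $c=\tilde x(u)$.

For any other $P$, the full sum differs from $c_0=0$ except with probability $m/|\mathbb F|$. If $c_{i-1}$ differs from the corresponding partial sum and the next check passes, then $g_i\ne g_i^P$. In that case $c_i\ne g_i^P(\xi_i)$ except with probability $2/|\mathbb F|$. If the last claim differs from $G_P(\xi)$ and the final check passes, then $g\ne P\circ\kappa$. These two polynomials agree at $t$ with probability at most $2\ell/|\mathbb F|$. Summing these probabilities proves the bound. ∎

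### A.2 Proof of Lemma 5.3

There are $2^b>|W|$ multilinear monomials in $Z_0,\dots,Z_{b-1}$. Hence some nonzero multilinear $Q_0$ over $K$ vanishes on $W$. While $Q_i$ is nonconstant, let $Z_{e_i}$ be its variable of largest index, and set $Q_{i+1}=\partial Q_i/\partial Z_{e_i}$. This process reaches a nonzero constant in at most $b$ steps.

For $f\in K[X]$ of degree below $2b$, write $Q_i[f]=Q_i(f,f',\dots,f^{(b-1)})$. This polynomial has degree below $2b^2$.

Suppose $f$ corresponds to a vector $v$ counted by the lemma. Then $Q_0[f]$ has more than $2b^2$ roots, so it is zero. Thus some $i<b$ has $Q_i[f]=0$ and $Q_{i+1}[f]\ne0$. Among the more than $2b^2$ points $y$ with $A_yv\in W$, choose one where $Q_{i+1}[f]$ does not vanish.

We claim that $(i,y,A_yv)$ determines $f$. Differentiating $Q_i[f]=0$ a total of $n\ge1$ times gives
$$Q_{i+1}[f]\cdot f^{(e_i+n)}+S_{i,n}\big(f,\dots,f^{(e_i+n-1)}\big)=0,$$
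where the polynomial $S_{i,n}$ does not depend on $f$. At $y$, the coefficient of $f^{(e_i+n)}$ is $Q_{i+1}(A_yv)\ne0$. So all derivatives of $f$ at $y$ are determined recursively. The characteristic exceeds $2b$, so these derivatives determine $f$. There are at most $bq|W|$ such triples. ∎

### A.3 Proof of Theorem 4.2

We may take $\varepsilon$ rational. By Valiant and Vazirani (1986), SAT reduces in randomized polynomial time to distinguishing 3-CNF formulas with exactly one satisfying assignment from unsatisfiable ones. Given such a formula, build the MDP of Section 6.1, but start the register at zero and omit the writing phase. The estimates for $L$, $\gamma^\tau$, and the unsatisfiable case are unchanged.

*A unique assignment $x$ gives small capacity.* Let $\nu$ be the equal mixture of the uniform distributions on $O_x$ and on $\{0,1\}^k$. Under any policy, let $\lambda$ be the law of one output conditional on the earlier outputs. It satisfies (4), because (4) holds conditionally on each full history before that run.

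Let $E=\{o\notin O_x:\lambda(o)>2^{1-k}\}$. Then $\lambda(E)\le2^{-k}|E|+\eta\le\lambda(E)/2+\eta$, so $\lambda(E)\le2\eta$. It follows that
$$D(\lambda\|\nu)\le1+\log|O_x|+\sum_{o\notin O_x}\lambda(o)\log\big(2^k\lambda(o)\big)\le h+2+2\eta k\le h+3.$$
By the chain rule, the law of the final register has divergence at most $R(h+3)$ from $\nu^{\otimes R}$.

Let $\mu$ be the equal mixture of $\nu^{\otimes R}$, placed on the absorbing states, and the uniform distribution on $\mathcal S$. Convexity of the divergence and (1) give
$$\mathrm{Cap}\le\mathrm{Rad}(\mu)\le1+k^{-7}L+R(h+3)\le L^{0.9}.$$

*A good initialization decides satisfiability.* Run the assumed algorithm within its time bound, and reject unless it returns a distribution $\hat\rho$. Set
$$B=\{s:\hat\rho(s)\ge|\mathcal S|^{-1+\varepsilon/2}\},$$
so that $|B|\le|\mathcal S|^{1-\varepsilon/2}$. Accept if $\max_{\rho\in\mathcal C}\rho(B)\ge\varepsilon/3$. This test is a linear program.

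In the satisfiable case, the honest marginal $\rho_x$ has entropy at most $L^{0.9}$. If the algorithm succeeds, then by (2),
$$(1-\varepsilon)L\ge D(\rho_x\|\hat\rho)\ge\big(1-\rho_x(B)\big)(1-\varepsilon/2)L-L^{0.9}.$$
Hence $\rho_x(B)\ge\varepsilon/2-o(1)$, and we accept for large $\ell$.

In the unsatisfiable case, every $\rho\in\mathcal C$ satisfies
$$\rho(B)\le2^{-k^3}|B|+2k^{-7}\le2^{O(k^2)-\varepsilon k^3/2}+2k^{-7}=o(1),$$
whichever distribution was returned. We therefore reject for large $\ell$. The whole procedure takes quasi-polynomial time. ∎

### A.4 Proofs of Lemma 6.2 and Theorem 4.3

*Proof of Lemma 6.2.* We calculate in nats. Let $n_t=|\mathcal S|\rho_{\rm goal}+\sum_{i\le t}\rho_i$ and $\bar\rho=T^{-1}\sum_t\rho_t$. We have $\rho_t\le n_0$ pointwise, so states with $n_0=0$ can be ignored. At every other state,
$$
\begin{aligned}
\sum_t\rho_t\ln n_{t-1}
&=\sum_t\rho_t\ln n_t-\sum_t\rho_t\ln\frac{n_t}{n_{t-1}}\\
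&\ge\int_{n_0}^{n_T}\ln x\,dx-n_0\ln\frac{n_T}{n_0}\\
&=(n_T-n_0)(\ln n_T-1)\ \ge\ T\bar\rho\,\big(\ln(T\bar\rho)-1\big).
\end{aligned}
$$
Sum over states, and use $\sum_t\ln(|\mathcal S|+t-1)\le\int_{|\mathcal S|}^{|\mathcal S|+T}\ln x\,dx$. This gives
$$\sum_tD(\rho_t\|\mu_t)\le TI_T+T\ln\Big(1+\frac{|\mathcal S|}T\Big)+|\mathcal S|\ln\Big(1+\frac T{|\mathcal S|}\Big).$$
The middle term is at most $|\mathcal S|$. ∎

*Proof of Theorem 4.3.* (a) Let $\rho_t$ be optimal for $r_t$. Combine (2), Lemma 6.2, and $I_T\le\mathrm{Cap}$.

(b) We first maximize $D(\rho\|\mu)$ over $\mathcal C$, for a distribution $\mu$ that is positive on reachable states. By convexity, a deterministic Markov policy attains the maximum. Such a policy visits distinct states $s_0,\dots,s_{i+j-1}$ and then returns to $s_i$, for some $j\ge1$ with $i+j\le|\mathcal S|$. Its divergence is
$$\sum_{t<i+j}\alpha_t\log\frac{\alpha_t}{\mu(s_t)},\qquad
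\alpha_t=\begin{cases}(1-\gamma)\gamma^t,&t<i,\\[2pt] (1-\gamma)\gamma^t/(1-\gamma^j),&t\ge i.\end{cases}\tag{6}$$

For each choice of $i$, $j$ and $s_i$, dynamic programming maximizes (6) over all walks from $s_0$ with $s_{i+j}=s_i$, allowing repeated states. This relaxation is exact. A walk with repeats, continued periodically, still defines a history-dependent policy. Its divergence is at least (6), because merging weights can only increase $\sum\alpha\log\alpha$. The best walk therefore gives a farthest marginal.

Now let $\rho_t$ be farthest from $\mu_t$. Choose $T$, polynomial in $|\mathcal S|$ and $1/\varepsilon$, so that the error term in Lemma 6.2 is at most $\varepsilon/2$. Then
$$\mathrm{Cap}\le\min_t\mathrm{Rad}(\mu_t)\le\frac1T\sum_tD(\rho_t\|\mu_t)\le I_T+\frac\varepsilon2\le\mathrm{Cap}+\frac\varepsilon2.$$
Output the $T$ policies with equal probabilities, together with the $\mu_t$ of smallest radius. All marginals have polynomial bit length. Evaluating the scores (6) to accuracy $\varepsilon/8$ adds at most $\varepsilon/2$ to either error. ∎
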